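\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\Imax}{\mathrm{I}_{\max}}
\newcommand{\Dmax}{\mathrm{D}_{\max}}
\newcommand{\Rmax}{\mathrm{R}_{\max}}
\newcommand{\RSP}{\mathrm{RSP}}

\title{\textbf{A Short Proof of the One-Shot Bounds\\ for Remote State Preparation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

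\begin{document}
\maketitle

\begin{abstract}
In remote state preparation, Alice is told which state from a known list Bob
should receive, and they produce an approximation of it on his side using
shared entanglement and classical messages. For finite lists of
finite-dimensional states, with unlimited entanglement and error measured in
purified distance, Bab Hadiashar, Nayak, and Renner [IEEE Trans.\ Inf.\ Theory,
2018] bounded the communication required from above and below. Their bounds
involve smooth max-information in the average case and smooth max-relative
entropy in the worst case.

We give a short proof of their theorem, including the lower bounds for two-way
protocols. Both lower bounds follow from comparing a protocol with the one in
which Alice sends random bits. This replaces an induction on rounds, a passage
through hypothesis testing, and the minimax theorem. Both upper bounds follow
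from one operator inequality for the known rejection sampling protocol.

The shorter proof also gives better bounds. The worst-case lower bound holds
with no additive loss and no change in the error parameter~$\epsilon$. The
smoothing parameter in the average-case upper bound improves from
$\epsilon/(2\sqrt2)$ to $\epsilon/\sqrt2$, and the constant $1/\sqrt2$ is
optimal.
\end{abstract}

\section{Introduction}

Teleportation~\cite{BBCJPW} transfers a qubit with the help of shared
entanglement and two classical bits, even if the sender does not know its
state. A sender who does know the state may be able to say less. This is the
setting of \emph{remote state preparation} (RSP), proposed by Lo~\cite{Lo}.
Two parties, Alice and Bob, agree on a list of states $(Q(x):x\in S)$. Alice
learns an index~$x$, and after local operations and classical communication
(LOCC) on a shared entangled state, Bob holds a state~$\sigma_x$. The protocol
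has \emph{worst-case error} at most~$\epsilon$ if the fidelity
$\rF(Q(x),\sigma_x)$ is at least $\sqrt{1-\epsilon^2}$ for all~$x$. It has
\emph{average-case error} at most~$\epsilon$ under a distribution~$p$ if the
mean of this fidelity under~$p$ is at least $\sqrt{1-\epsilon^2}$.

Much of the early work concerned asymptotic rates. Bennett \emph{et
al.}~\cite{BDSSTW,BHLSW} showed that one bit per qubit suffices for pure
states, and Berry and Sanders~\cite{BS} achieved the Holevo information for
ensembles of mixed states. For a single instance of the task, Jain,
Radhakrishnan, and Sen~\cite{JRS} gave a protocol based on rejection sampling,
and Jain~\cite{Jain} gave bounds in terms of the largest Holevo information of
an ensemble on the list.

Bab Hadiashar, Nayak, and Renner~\cite{BNR} then characterized the one-shot
cost for both kinds of error in terms of smooth entropic quantities. Their
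theorem consists of four inequalities, and is the subject of this article.
Table~\ref{tab} lists what goes into each of them.

Later work approached the one-way problem as the simulation of a
classical-quantum channel. Fang, Wang, Tomamichel, and Berta~\cite{FWTB}
determined the cost of channel simulation with non-signalling assistance.
Oufkir, Fawzi, and Berta~\cite{OFB} rounded non-signalling strategies to
entanglement-assisted ones, and Oufkir, Yao, and Berta~\cite{OYB} used this to
find error exponents in purified distance. Most recently, Kundu and
Lalonde~\cite{KL} studied the entanglement needed for RSP of flat states.

\begin{table}[ht]
\centering\small
\begin{tabular}{|>{\raggedright\arraybackslash}p{2.3cm}|>{\raggedright\arraybackslash}p{7.2cm}|>{\raggedright\arraybackslash}p{3.6cm}|}
\hline
Bound & Ingredients in Ref.~\cite{BNR} & Ingredients here\\
\hline\hline
Average case, upper & Rejection sampling; a normalized classical-quantum
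optimizer; joint concavity and a triangle-type inequality for fidelity &
Rejection sampling (Lemma~\ref{lem-jrs}); Cauchy--Schwarz\\
\hline
Average case, lower & Uhlmann extension; dimension bound and data processing
for max-information; induction on rounds & Random messages
(Lemma~\ref{lem-dom})\\
\hline
Worst case, upper & Rejection sampling; renormalization; joint concavity of
fidelity & Rejection sampling (Lemma~\ref{lem-jrs})\\
\hline
Worst case, lower & The average-case lower bound; two comparisons with
hypothesis testing relative entropy; convexity and concavity of the testing
error; the minimax theorem & Random messages (Lemma~\ref{lem-dom})\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Our results}

Throughout, $S$ is a finite non-empty set, the $Q(x)$ are states on a
finite-dimensional space~$\cH$, and shared entanglement is free. We write
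$\sQ^*_p(\RSP(S,Q),\epsilon)$ and $\sQ^*(\RSP(S,Q),\epsilon)$ for the least
number of bits exchanged by a two-way LOCC protocol with average-case and
worst-case error at most~$\epsilon$, respectively. Let
\[
\rho(p) \;:=\; \sum_{x\in S}p_x\,\proj{x}_A\otimes Q(x)_B,
\qquad
\Rmax^{\delta}(Q) \;:=\; \min_{\sigma\in\sD(\cH)}\,\max_{x\in S}\,
\Dmax^{\delta}(Q(x)\|\sigma).
\]
The smooth max-relative entropy $\Dmax^\delta$ and the smooth max-information
$\Imax^\delta$ are those used in Ref.~\cite{BNR}. We recall them in
Section~\ref{sec-info}.

\begin{theorem}\label{thm-main}
Let $\epsilon\in(0,1]$ and $f(\epsilon):=\log\ln(2/\epsilon^2)+2$.
\begin{enumerate}
\item For every probability distribution $p$ on $S$,
\[
\Imax^{\epsilon}(A:B)_{\rho(p)} \;\le\; \sQ^*_p(\RSP(S,Q),\epsilon)
\;\le\; \Imax^{\epsilon/\sqrt2}(A:B)_{\rho(p)}+f(\epsilon).
\]
\item In the worst case,
\[
\Rmax^{\epsilon}(Q) \;\le\; \sQ^*(\RSP(S,Q),\epsilon)
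\;\le\; \Rmax^{\epsilon/\sqrt{1+\epsilon^2}}(Q)+f(\epsilon).
\]
\end{enumerate}
The upper bounds are achieved by one-way protocols. The lower bounds hold even
if only the bits sent by Alice are counted.
\end{theorem}

This implies the main theorem of Ref.~\cite{BNR} (Theorem~1.1 there), with the
explicit error terms obtained in that paper. We check this in
Section~\ref{sec-compare}.

The proof rests on two operator inequalities.
\begin{itemize}
\item If Alice sends at most $m$ bits, there is one state $\sigma$ such that
$\sigma_x\le 2^m\sigma$ for all~$x$. It is the state Bob would output if Alice
sent random bits (Lemma~\ref{lem-dom}).
\item Conversely, if sub-normal states $\tau_x$ satisfy
$\tau_x\le2^\lambda\sigma$ with $\lambda\ge-1$, then $\lambda+f(\epsilon)$
bits suffice to achieve $\sigma_x\ge(1-\epsilon^4/4)\,\tau_x$ for all~$x$
(Lemma~\ref{lem-jrs}).
\end{itemize}
The first inequality names a single $\sigma$ that serves all inputs, so there
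is no minimum and maximum to exchange. The second is the rejection sampling
bound of Refs.~\cite{JRS,OFB}, in a form that accepts sub-normal states as they
are. We prove both from scratch. Beyond linear algebra, the only outside facts
we need are three textbook properties of fidelity. Section~\ref{sec-compare}
says which parts of the argument were known.

\subsection{Organization}

Section~\ref{sec-prelim} contains the definitions and the rejection sampling
protocol. The two parts of Theorem~\ref{thm-main} are proved in
Sections~\ref{sec-avg} and~\ref{sec-worst}, and nothing after these sections is
needed for the proof. In Section~\ref{sec-obs} we compare with earlier work and
show that the constant $1/\sqrt2$ cannot be increased. In
Section~\ref{sec-bits} we recover the bound of Ref.~\cite{BNR} on sending
classical strings, and we conclude in Section~\ref{sec-concl}.

\section{Preliminaries}\label{sec-prelim}

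\subsection{Some basic notions}

All Hilbert spaces are finite-dimensional, and $\log$ is to base~$2$. The set of
states on $\cH$ is $\sD(\cH)$. A \emph{sub-normal state} is a positive
semidefinite operator of trace at most~$1$. For positive semidefinite $\rho$
and~$\tau$, the \emph{fidelity} is
$\rF(\rho,\tau):=\Tr\sqrt{\sqrt\rho\,\tau\sqrt\rho}$. We use the following
properties; see Ref.~\cite[Section~3.2]{Watrous} for background.
\begin{itemize}
\item[(F1)] If $\sigma\ge c\,\tau$ with $c\ge0$, then
$\rF(\rho,\sigma)\ge\sqrt c\;\rF(\rho,\tau)$. This holds because the square
root is operator monotone.
\item[(F2)] Applying a quantum channel to both arguments does not decrease
$\rF$. Taking the channel to be the trace gives
$\rF(\rho,\tau)^2\le\Tr\rho\cdot\Tr\tau$.
\item[(F3)] For non-negative weights $p_x,q_x$,
\[
\rF\Big(\sum_x p_x\proj{x}\otimes\rho_x,\ \sum_x q_x\proj{x}\otimes\tau_x\Big)
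\;=\;\sum_x\sqrt{p_xq_x}\;\rF(\rho_x,\tau_x).
\]
\end{itemize}
The ball of radius $\delta$ in \emph{purified distance} around a state $\rho$ is
\[
\sB^\delta(\rho)\;:=\;\{\tau\ge0 \;:\; \Tr\tau\le1,\ \
\rF(\rho,\tau)^2\ge1-\delta^2\}.
\]
(The generalized fidelity used in Ref.~\cite{BNR} equals $\rF$ here, because
$\rho$ has trace one.)

\subsection{LOCC protocols}\label{sec-locc}

Alice holds a register $V$ and Bob a register $W$. Their initial joint state
$\phi$ is arbitrary, but does not depend on Alice's input~$x$. They exchange
bits one at a time, and the bits sent so far determine who speaks next and when
to stop. The speaker applies an \emph{instrument} to his or her register, that
is, a pair of completely positive maps whose sum preserves trace, and announces
the outcome. The instrument may depend on the bits sent so far and, for Alice,
on~$x$. Finally, Bob applies a channel that depends on the transcript and
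produces an output state $\sigma_x\in\sD(\cH)$. The cost of the protocol is the
greatest length of a transcript. This model includes the protocols of
Ref.~\cite{BNR}, since a longer message can be stored and sent bit by bit.

As is standard (see, e.g., Ref.~\cite{CLMOW}), we write the output as a sum over
complete transcripts~$z$. Let $\Phi_{x,z}$ be the composition of Alice's maps
along~$z$, and let $\Psi_z$ be the composition of Bob's, including his final
channel. Maps on different registers commute, so
$\sigma_x=\sum_z\Tr_V(\Phi_{x,z}\otimes\Psi_z)(\phi)$. The map $\Phi_{x,z}$ is
completely positive and does not increase trace. Hence the operator
$E_{x,z}:=\Phi_{x,z}^*(\id)$, where $*$ denotes the adjoint map, satisfies
$0\le E_{x,z}\le\id$, and
\begin{equation}\label{eq-output}
\sigma_x\;=\;\sum_z\Lambda_z(E_{x,z}),
\qquad\text{where}\qquad
\Lambda_z(E)\;:=\;\Psi_z\big(\Tr_V[(E\otimes\id)\,\phi]\big).
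\end{equation}
The linear maps $\Lambda_z$ depend only on $\phi$ and on Bob's operations. They
are positive, because for $E\ge0$ the partial trace above equals
$\Tr_V[(\sqrt E\otimes\id)\,\phi\,(\sqrt E\otimes\id)]\ge0$.

\subsection{Quantum information theory}\label{sec-info}

The \emph{max-relative entropy}~\cite{Datta} is
$\Dmax(\tau\|\sigma):=\inf\{\lambda\in\mathbb R:\tau\le2^\lambda\sigma\}$. The
\emph{smooth max-relative entropy} and the \emph{smooth
max-information}~\cite{BCR} are
\begin{align*}
\Dmax^\delta(\rho\|\sigma)&\;:=\;\min_{\tau\in\sB^\delta(\rho)}
\Dmax(\tau\|\sigma),\\
\Imax^\delta(A:B)_\rho&\;:=\;\min_{\omega\in\sB^\delta(\rho)}\
\min_{\sigma\in\sD(\cH)}\Dmax(\omega\,\|\,\omega_A\otimes\sigma),
\end{align*}
where $\omega_A:=\Tr_B\,\omega$. Both are non-increasing in~$\delta$. For
$\delta<1$, the quantities $\Rmax^\delta(Q)$ and
$\Imax^\delta(A:B)_{\rho(p)}$ are finite, and the minima defining them are
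attained by compactness. For $\delta\ge1$ the ball contains~$0$, and both
equal~$-\infty$.

\subsection{Remote state preparation}

The upper bounds use the protocol of Jain, Radhakrishnan, and Sen~\cite{JRS}.
We state its guarantee as an operator inequality, as Oufkir, Fawzi, and
Berta~\cite[Proposition~4.1]{OFB} do for normalized states.

\begin{lemma}\label{lem-jrs}
Let $\epsilon\in(0,1]$, $\lambda\ge-1$, and $\sigma\in\sD(\cH)$. Suppose the
sub-normal states $(\tau_x:x\in S)$ satisfy $\tau_x\le2^\lambda\sigma$. Then
there is a one-way protocol of cost at most $\lambda+f(\epsilon)$ whose outputs
satisfy
\[
\sigma_x\;\ge\;(1-\epsilon^4/4)\,\tau_x\qquad\text{for all }x\in S.
\]
\end{lemma}

\begin{proof}
Let $m:=\lceil\lambda+\log\ln(4/\epsilon^4)\rceil$ and $c:=2^{m-\lambda}$. Then
$0\le m\le\lambda+f(\epsilon)$ and $e^{-c}\le\epsilon^4/4$.

The parties share $2^m$ copies of the unit vector
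$\ket w:=\sum_i\ket i\otimes\sqrt\sigma\ket i$, where $(\ket i)$ is an
orthonormal basis of~$\cH$. Define
$M_x:=2^{-\lambda}\sigma^{-1/2}\tau_x\sigma^{-1/2}$, with the inverse taken on
the support of~$\sigma$. By hypothesis $0\le M_x\le\id$. Alice measures her half
of each copy with $(M_x^{\mathsf T},\,\id-M_x^{\mathsf T})$, and \emph{accepts}
the copy on the first outcome. She uses $m$ bits to name the first accepted
copy, or a fixed copy if none is accepted. Bob outputs his half of that copy.

Let $s:=\Tr\tau_x$. We may assume $s>0$, as the claim is trivial otherwise.
Bob's unnormalized state in an accepted copy is
$\sqrt\sigma M_x\sqrt\sigma=2^{-\lambda}\tau_x$. So the copies are accepted
independently with probability $2^{-\lambda}s$ each, and an accepted copy leaves
Bob with $\tau_x/s$. Therefore
\[
\sigma_x\;\ge\;\Big(1-(1-2^{-\lambda}s)^{2^m}\Big)\frac{\tau_x}{s}
\;\ge\;\frac{1-e^{-cs}}{s}\,\tau_x\;\ge\;(1-e^{-c})\,\tau_x .
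\]
The last step holds because $s\le1$ and the function $s\mapsto1-e^{-cs}$ is
concave and vanishes at~$0$.
\end{proof}

\section{Average-case communication complexity}\label{sec-avg}

In this section, $p$ is any probability distribution on~$S$.

\subsection{An upper bound}

Smoothing may change the distribution of Alice's input, whereas a protocol may
not. One application of the Cauchy--Schwarz inequality accounts for the
difference.

\begin{theorem}\label{thm-avg-ub}
For $\epsilon\in(0,1]$, there is a one-way protocol with average-case error at
most $\epsilon$ and cost at most
$\Imax^{\epsilon/\sqrt2}(A:B)_{\rho(p)}+f(\epsilon)$.
\end{theorem}

\begin{proof}
Let $\lambda:=\Imax^{\epsilon/\sqrt2}(A:B)_{\rho(p)}$. Choose
$\omega\in\sB^{\epsilon/\sqrt2}(\rho(p))$ and a state $\sigma$ with
$\omega\le2^\lambda\omega_A\otimes\sigma$. Taking traces shows that
$\lambda\ge0$. Write the diagonal block
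$(\bra x\otimes\id)\,\omega\,(\ket x\otimes\id)$ as $q_x\tau_x$, where
$q_x:=\bra x\omega_A\ket x$ is its trace and $\tau_x:=0$ if $q_x=0$. Comparing
diagonal blocks gives $\tau_x\le2^\lambda\sigma$.

Put $F_x:=\rF(Q(x),\tau_x)\in[0,1]$. Then
\[
1-\frac{\epsilon^2}{2}\;\le\;\rF(\rho(p),\omega)^2
\;\le\;\Big(\sum_x\sqrt{p_xq_x}\,F_x\Big)^2
\;\le\;\sum_xp_xF_x^2\;\le\;\sum_xp_xF_x .
\]
The second inequality is (F2) for the channel that measures $A$, followed
by~(F3). The third is Cauchy--Schwarz, with $\sum_xq_x\le1$. By~(F1), the
protocol of Lemma~\ref{lem-jrs} achieves
\[
\Big(\sum_xp_x\,\rF(Q(x),\sigma_x)\Big)^2
\;\ge\;\Big(1-\frac{\epsilon^4}{4}\Big)\Big(1-\frac{\epsilon^2}{2}\Big)^2
\;\ge\;\Big(1-\frac{\epsilon^2}{2}\Big)^2-\frac{\epsilon^4}{4}
\;=\;1-\epsilon^2 . \qedhere
\]
\end{proof}

\subsection{A lower bound}

The next lemma gives all the lower bounds in this article.

\begin{lemma}\label{lem-dom}
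Consider a two-way LOCC protocol in which Alice sends at most $m$ bits, and Bob
any number. There is a state $\sigma$ such that the outputs of the protocol
satisfy
\[
\sigma_x\;\le\;2^m\sigma\qquad\text{for all }x\in S.
\]
\end{lemma}

\begin{proof}
Keep the shared state and Bob's operations, but let Alice leave her register
alone and send a fresh uniformly random bit whenever it is her turn. This is
again a protocol, and its output is a state $\sigma$ that does not depend
on~$x$. Her operator for the transcript $z$ is now $2^{-a(z)}\id$, where
$a(z)\le m$ is the number of her bits in~$z$. Since the maps $\Lambda_z$ are
positive, Eq.~\eqref{eq-output} for the two protocols gives
\[
\sigma_x\;=\;\sum_z\Lambda_z(E_{x,z})\;\le\;\sum_z\Lambda_z(\id)
\;\le\;2^m\sum_z\Lambda_z\big(2^{-a(z)}\id\big)\;=\;2^m\sigma . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm-avg-lb}
Let $\epsilon\in[0,1]$. If a protocol has average-case error at most $\epsilon$
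and Alice sends at most $m$ bits, then $m\ge\Imax^\epsilon(A:B)_{\rho(p)}$.
\end{theorem}

\begin{proof}
The state $\omega:=\sum_xp_x\proj x\otimes\sigma_x$ lies in
$\sB^\epsilon(\rho(p))$ by~(F3). By Lemma~\ref{lem-dom}, it satisfies
$\omega\le2^m\omega_A\otimes\sigma$ for some state~$\sigma$.
\end{proof}

\section{Worst-case communication complexity}\label{sec-worst}

The same two lemmas now apply to each input separately.

\subsection{An upper bound}

\begin{theorem}\label{thm-worst-ub}
For $\epsilon\in(0,1]$ and $\delta:=\epsilon/\sqrt{1+\epsilon^2}$, there is a
one-way protocol with worst-case error at most $\epsilon$ and cost at most
$\Rmax^\delta(Q)+f(\epsilon)$.
\end{theorem}

\begin{proof}
Let $\lambda:=\Rmax^\delta(Q)$. Choose a state $\sigma$ and operators
$\tau_x\in\sB^\delta(Q(x))$ with $\tau_x\le2^\lambda\sigma$. By~(F2), we have
$2^\lambda\ge\Tr\tau_x\ge1-\delta^2\ge1/2$, so Lemma~\ref{lem-jrs} applies.
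By~(F1), its protocol achieves, for every~$x$,
\[
\rF(Q(x),\sigma_x)^2\;\ge\;\Big(1-\frac{\epsilon^4}{4}\Big)(1-\delta^2)
\;\ge\;\frac{1-\epsilon^4}{1+\epsilon^2}\;=\;1-\epsilon^2 . \qedhere
\]
\end{proof}

\subsection{A lower bound}

\begin{theorem}\label{thm-worst-lb}
Let $\epsilon\in[0,1]$. If a protocol has worst-case error at most $\epsilon$
and Alice sends at most $m$ bits, then $m\ge\Rmax^\epsilon(Q)$.
\end{theorem}

\begin{proof}
Take $\sigma$ from Lemma~\ref{lem-dom}. For every $x$ we have
$\sigma_x\in\sB^\epsilon(Q(x))$ and $\sigma_x\le2^m\sigma$, and therefore
$\Dmax^\epsilon(Q(x)\|\sigma)\le m$.
\end{proof}

This completes the proof of Theorem~\ref{thm-main}.

\section{Some observations}\label{sec-obs}

\subsection{A comparison with previous work}\label{sec-compare}

We first derive the theorem of Bab Hadiashar, Nayak, and Renner. The error terms
below are those of Theorems~3.1, 4.1, and~4.2 in the arXiv version of their
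paper.

\begin{corollary}[{\cite[Theorem~1.1]{BNR}}]
For $\epsilon\in(0,1]$ and every distribution $p$ on $S$,
\begin{gather*}
\Imax^\epsilon(A:B)_{\rho(p)}\;\le\;\sQ_p^*(\RSP(S,Q),\epsilon)
\;\le\;\Imax^{\epsilon/(2\sqrt2)}(A:B)_{\rho(p)}+\log\ln\frac8{\epsilon^2}+2,\\
\sQ^*(\RSP(S,Q),\epsilon)\;\le\;\Rmax^{\epsilon/\sqrt{1+\epsilon^2}}(Q)
+\log(1+\epsilon^2)+\log\ln\frac2{\epsilon^4}+2 .
\end{gather*}
Moreover, for $0<\delta<1-\epsilon^2$,
\[
\sQ^*(\RSP(S,Q),\epsilon)\;\ge\;\Rmax^{\sqrt{2(\epsilon^2+\delta)}}(Q)
-\log\frac{(1-\epsilon^2)(\epsilon^2+\delta)}{\delta^3}-3\log3 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm-main}, and recall that the smooth quantities are
non-increasing in the smoothing parameter. The additive terms in both upper
bounds are at least $f(\epsilon)$. In the last bound,
$\sqrt{2(\epsilon^2+\delta)}\ge\epsilon$, and the subtracted terms are positive
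because $(1-\epsilon^2)(\epsilon^2+\delta)>\delta^2>\delta^3$.
\end{proof}

Next we describe the origins of the ingredients. The protocol in
Lemma~\ref{lem-jrs} is that of Ref.~\cite{JRS}, and is also the one used in
Ref.~\cite{BNR}. The form of its guarantee comes from Ref.~\cite{OFB}. We have
added only the concavity step that admits sub-normal states.

For one-way protocols, the inequality $\sigma_x\le2^m\sigma$ is known as the
meta-converse for channel simulation~\cite{FWTB,CRBT,OFB,OYB}. In
Ref.~\cite{OFB} it is obtained by relaxing to non-signalling strategies and
simplifying the resulting semidefinite program. These works do not smooth the
input distribution, so they do not need the Cauchy--Schwarz step of
Theorem~\ref{thm-avg-ub}. Smoothing with a fixed marginal is studied in general
by Anshu, Berta, Jain, and Tomamichel~\cite{ABJT}.

For two-way protocols, the inequality is implicit in Ref.~\cite{BNR} itself.
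When $p$ has full support, it is equivalent to the bound on max-information that
the proof of their Theorem~3.3 reaches by induction on rounds. Their Section~6
derives a version of it by a second induction. Neither is used in this form for
their worst-case bound. The idea of replacing a message by a random guess is
folklore. For the transmission of classical strings, Wu and Yuen~\cite{WY} used
the non-signalling principle to simplify and generalize the bound of Nayak and
Salzman~\cite{NS}.

Our contribution is thus the direct proof of Lemma~\ref{lem-dom} for any number
of rounds, the observation that it already contains the worst-case lower bound,
and the shorter analysis of the upper bounds.

\subsection{The smoothing parameter in the average case}

The short argument for Theorem~\ref{thm-avg-ub} gives the best possible
constant.

\begin{proposition}
Let $\kappa>1/\sqrt2$. For every sufficiently small $\epsilon>0$, the difference
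\[
\sQ_p^*(\RSP(S,Q),\epsilon)-\Imax^{\kappa\epsilon}(A:B)_{\rho(p)}
\]
is unbounded as $(S,Q,p)$ varies.
\end{proposition}

\begin{proof}
Put $\delta:=\kappa\epsilon$. Since $2\kappa^2>1$, for small $\epsilon$ we have
$\delta<1$ and $(1-\delta^2)^2<1-\epsilon^2$. So
$\eta:=\sqrt{1-\epsilon^2}-(1-\delta^2)$ is positive. Take $S:=\{0,\dots,N\}$
and $Q(x):=\proj x$, with $p_0:=1-\delta^2$ and $p_x:=\delta^2/N$ for $x\ge1$.
The product state $\proj0\otimes\proj0$ lies in $\sB^\delta(\rho(p))$, so
$\Imax^\delta(A:B)_{\rho(p)}\le0$.

Now consider a protocol of cost $m$ with average-case error at most~$\epsilon$.
By Lemma~\ref{lem-dom} and Cauchy--Schwarz,
\[
\sqrt{1-\epsilon^2}\;\le\;1-\delta^2+\frac{\delta^2}{N}\sum_{x=1}^N
\sqrt{2^m\bra x\sigma\ket x}\;\le\;1-\delta^2+\delta^2\sqrt{2^m/N}.
\]
Hence $m\ge\log N+2\log(\eta/\delta^2)$, which grows without bound with~$N$.
\end{proof}

\section{On LOCC protocols for transmitting bits}\label{sec-bits}

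The second theorem of Ref.~\cite{BNR}, an LOCC counterpart of the bound in
Ref.~\cite{NS}, also follows from Lemma~\ref{lem-dom}.

\begin{corollary}[{\cite[Theorem~1.2]{BNR}}]
Suppose Alice receives a uniformly random string $X\in\{0,1\}^n$, independent of
the shared state, and sends at most $m$ bits in a two-way LOCC protocol. Then
Bob's guess $Y$ satisfies $\Pr[Y=X]\le2^{m-n}$.
\end{corollary}

\begin{proof}
Regard $Y$ as an output state that is diagonal in the standard basis. Then
\[
\Pr[Y=X]\;=\;2^{-n}\sum_x\bra x\sigma_x\ket x\;\le\;2^{m-n}\Tr\sigma
\;=\;2^{m-n}. \qedhere
\]
\end{proof}

\section{Conclusion}\label{sec-concl}

The one-shot bounds for remote state preparation come down to the condition
$\sigma_x\le2^m\sigma$. Every protocol with $m$ bits from Alice satisfies it.
Conversely, every family of states that satisfies it can be prepared to within
error $\epsilon$ by one message of at most $m+f(\epsilon)$ bits. We have not
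determined whether the growth of $f(\epsilon)$ as $\log\log(1/\epsilon)$ is
necessary when the parties share entanglement.

\begin{thebibliography}{99}\small

\bibitem{ABJT} A.~Anshu, M.~Berta, R.~Jain, and M.~Tomamichel. Partially
smoothed information measures. arXiv:1807.05630, 2018.

\bibitem{BNR} S.~Bab Hadiashar, A.~Nayak, and R.~Renner. Communication
complexity of one-shot remote state preparation. \emph{IEEE Trans.\ Inf.\
Theory}, 64(7):4709--4728, 2018. arXiv:1802.07795.

\bibitem{BBCJPW} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, R.~Jozsa, A.~Peres,
and W.~K. Wootters. Teleporting an unknown quantum state via dual classical and
Einstein--Podolsky--Rosen channels. \emph{Phys.\ Rev.\ Lett.}, 70:1895--1899,
1993.

\bibitem{BDSSTW} C.~H. Bennett, D.~P. DiVincenzo, P.~W. Shor, J.~A. Smolin,
B.~M. Terhal, and W.~K. Wootters. Remote state preparation. \emph{Phys.\ Rev.\
Lett.}, 87:077902, 2001.

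\bibitem{BHLSW} C.~H. Bennett, P.~Hayden, D.~W. Leung, P.~W. Shor, and
A.~Winter. Remote preparation of quantum states. \emph{IEEE Trans.\ Inf.\
Theory}, 51(1):56--74, 2005.

\bibitem{BS} D.~W. Berry and B.~C. Sanders. Optimal remote state preparation.
\emph{Phys.\ Rev.\ Lett.}, 90:057901, 2003.

\bibitem{BCR} M.~Berta, M.~Christandl, and R.~Renner. The quantum reverse
Shannon theorem based on one-shot information theory. \emph{Commun.\ Math.\
Phys.}, 306:579--615, 2011.

\bibitem{CRBT} M.~X. Cao, N.~Ramakrishnan, M.~Berta, and M.~Tomamichel. Channel
simulation: finite blocklengths and broadcast channels. arXiv:2212.11666, 2022.

\bibitem{CLMOW} E.~Chitambar, D.~Leung, L.~Man\v{c}inska, M.~Ozols, and
A.~Winter. Everything you always wanted to know about LOCC (but were afraid to
ask). \emph{Commun.\ Math.\ Phys.}, 328:303--326, 2014.

\bibitem{Datta} N.~Datta. Min- and max-relative entropies and a new entanglement
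monotone. \emph{IEEE Trans.\ Inf.\ Theory}, 55(6):2816--2826, 2009.

\bibitem{FWTB} K.~Fang, X.~Wang, M.~Tomamichel, and M.~Berta. Quantum channel
simulation and the channel's smooth max-information. arXiv:1807.05354, 2018.

\bibitem{Jain} R.~Jain. Communication complexity of remote state preparation
with entanglement. \emph{Quantum Inf.\ Comput.}, 6:461--464, 2006.
arXiv:quant-ph/0504008.

\bibitem{JRS} R.~Jain, J.~Radhakrishnan, and P.~Sen. Prior entanglement, message
compression and privacy in quantum communication. In \emph{Proc.\ 20th IEEE
Conference on Computational Complexity}, pages 285--296, 2005.

\bibitem{KL} S.~Kundu and O.~Lalonde. Near-optimal entanglement-communication
tradeoffs for remote state preparation. arXiv:2602.09428, 2026.

\bibitem{Lo} H.-K. Lo. Classical-communication cost in distributed
quantum-information processing: a generalization of quantum-communication
complexity. \emph{Phys.\ Rev.\ A}, 62:012313, 2000.

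\bibitem{NS} A.~Nayak and J.~Salzman. Limits on the ability of quantum states to
convey classical messages. \emph{J.\ ACM}, 53(1):184--206, 2006.

\bibitem{OFB} A.~Oufkir, O.~Fawzi, and M.~Berta. Optimality of meta-converse for
channel simulation. arXiv:2410.08140, 2024.

\bibitem{OYB} A.~Oufkir, Y.~Yao, and M.~Berta. Exponents for classical-quantum
channel simulation in purified distance. arXiv:2410.10770, 2024.

\bibitem{Watrous} J.~Watrous. \emph{The Theory of Quantum Information}.
Cambridge University Press, 2018.

\bibitem{WY} X.~Wu and H.~Yuen. On the limits of communication with non-local
resources. Manuscript, 2015.

\end{thebibliography}

\end{document}
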